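# A Short Proof of the Error Bound for Learning the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Micchelli, Pontil, Wu and Zhou bounded the sample error of regularized learning over a class of kernels by the Rademacher complexity of the kernel sections. Their proof, like its shortest textbook version, combines three theorems: McDiarmid's inequality, symmetrization with a ghost sample, and the contraction principle. We prove their bound, with smaller constants, by a single induction that invokes none of these. A four-line inequality replaces one centered loss term directly by a signed value of the predictor. The only other probabilistic tool is Hoeffding's lemma for one random variable, whose proof is included. We also treat the class of all Gaussian kernels without covering numbers.

**Keywords:** Learning the kernel, sample error, Rademacher complexity, supermartingale, Gaussian kernels

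**Mathematics Subject Classification 2020:** 68T05, 68Q32, 60E15

## 1 Introduction

Kernel methods select a predictor by balancing its fit to the data against its norm in a reproducing kernel Hilbert space. Let $\mathbf z=(z_i: i\in\mathbb N_m)$, with $z_i=(x_i,y_i)$ and $\mathbb N_m:=\{1,\dots,m\}$, be independent examples with common law $\rho$ on $Z:=X\times Y$, where $Y\subseteq\mathbb R$. For a loss $\ell:\mathbb R\times\mathbb R\to[0,\infty)$, the *expected* and *empirical* errors of a function $f$ are
$$
\mathcal E(f):=\mathbb E\,\ell(y,f(x)),\qquad \mathcal E_{\mathbf z}(f):=\frac1m\sum_{i\in\mathbb N_m}\ell(y_i,f(x_i)).
$$
If no suitable kernel is known beforehand, the data can be used to choose one from a class $\mathcal K$ [5, 10]. For $\lambda>0$ this leads to the scheme
$$
(K_{\mathbf z},f_{\mathbf z}):=\operatorname{argmin}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2: K\in\mathcal K,\ f\in\mathcal H_K\big\}, \tag{1.1}
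$$
where $\mathcal H_K$ is the Hilbert space with reproducing kernel $K$.

We work in the setting of Micchelli, Pontil, Wu and Zhou [11]. The kernels are continuous and $\kappa:=\sup_{K\in\mathcal K}\sup_{x\in X}\sqrt{K(x,x)}$ is finite, so the reproducing property gives
$$
\|f\|_\infty\le\kappa\|f\|_K,\qquad K\in\mathcal K,\ f\in\mathcal H_K. \tag{1.2}
$$
As in that paper, the minimizers are assumed to exist and measurability is taken for granted. The loss need not be convex.

The main theorem of [11] bounds the sample error of (1.1) by the Rademacher complexity of
$$
\mathcal K_0:=\{K(x,\cdot):K\in\mathcal K,\ x\in X\}.
$$
The shortest earlier proof that we know comes from the standard theory of Rademacher bounds [3, 12]; see also [2] for a recent account. Before a brief computation with the kernels, it has three stages.

1. An induction along a Doob martingale, which is McDiarmid's inequality [8], compares the largest deviation of the empirical error with its mean.
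2. A ghost sample and random exchanges between the two samples bound that mean by a Rademacher average of the losses.
3. A second induction, the contraction principle [6] in the form of Meir and Zhang [9], removes the loss.

Our observation is that the step used in the third stage applies directly to a centered loss. It does not need signs to have been introduced first. The second stage then disappears. Once it is gone, both inductions concern the original examples, and one induction does the work of the two.

Section 2 states the bound and Section 3 proves it from first principles. Section 4 applies it to Gaussian kernels, and Section 5 contains closing remarks.

## 2 Error bound

We keep the notation of [11]. For $T\in(0,\infty]$, let $\pi_T(f):=\max\{-T,\min\{f,T\}\}$. The *truncated sample error* relative to a fixed function $f$ is
$$
\mathcal S_{\mathbf z}(m,\lambda,f,T):=\big\{\mathcal E(\pi_T(f_{\mathbf z}))-\mathcal E_{\mathbf z}(\pi_T(f_{\mathbf z}))\big\}+\big\{\mathcal E_{\mathbf z}(f)-\mathcal E(f)\big\}.
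$$
The loss enters through the functions
$$
\Phi(t):=\sup_{y\in Y}\sup_{|s|\le t}\ell(y,s),\qquad
L(t):=\sup_{y\in Y}\ \sup_{|s|,|s'|\le t,\ s\ne s'}\frac{|\ell(y,s)-\ell(y,s')|}{|s-s'|},
$$
with $L(0):=0$. We set
$$
\gamma:=\sqrt{\Phi(0)/\lambda},\qquad \tau:=\min\{T,\kappa\gamma\},\qquad
\mathcal B_{\mathcal K}:=\bigcup_{K\in\mathcal K}\{h\in\mathcal H_K:\|h\|_K\le1\}.
$$

**Definition 2.1.** Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs, independent of $\mathbf z$. The *Rademacher complexity* of a class $\mathcal F$ of functions on $X$ is
$$
R(\mathcal F,m):=\mathbb E\sup_{h\in\mathcal F}\Big|\frac1m\sum_{i\in\mathbb N_m}\varepsilon_ih(x_i)\Big|.
$$

**Theorem 2.2.** *Let $f$ be a fixed bounded function, $T\in(0,\infty]$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$
\mathcal S_{\mathbf z}(m,\lambda,f,T)\le 2L(\tau)\gamma\,R(\mathcal B_{\mathcal K},m)+\frac{\Phi(\tau)+\Phi(\|f\|_\infty)}{2}\sqrt{\frac{2\log\frac1\delta}{m}}. \tag{2.1}
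$$
*Moreover, $R(\mathcal B_{\mathcal K},m)\le\sqrt{R(\mathcal K_0,m)}$.*

Theorem 3.4 of [11] asserts, for $f\in\mathcal H_K$ and with the same confidence, the upper bound
$$
4L(\tau)\gamma\sqrt{R(\mathcal K_0,m)}+\frac{2\Phi(0)}{\sqrt m}+\Big(\frac12\Phi(\tau)+\Phi(\|f\|_\infty)\Big)\sqrt{\frac{2\log\frac2\delta}{m}}.
$$
A term by term comparison shows that Theorem 2.2 contains that result in full. The smaller constants can also be reached by the three standard stages, so our contribution is the proof.

To pass to the generalization error, let $f_\ell^*$ minimize $\mathcal E$ among all measurable functions. The *regularization error* is
$$
\mathcal A^*(\lambda):=\min_{K\in\mathcal K}\min_{f\in\mathcal H_K}\big\{\mathcal E(f)-\mathcal E(f_\ell^*)+\lambda\|f\|_K^2\big\},
$$
and we denote a minimizing pair by $(K_\lambda^*,f_\lambda^*)$. The next statement contains Corollary 3.5 of [11].

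**Corollary 2.3.** *For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\begin{aligned}
\mathcal E(f_{\mathbf z})-\mathcal E(f_\ell^*)-\mathcal A^*(\lambda)&\le\mathcal S_{\mathbf z}(m,\lambda,f_\lambda^*,\infty)\\
&\le 2L(\kappa\gamma)\gamma\,R(\mathcal B_{\mathcal K},m)+\Phi(\kappa\gamma)\sqrt{\frac{2\log\frac1\delta}{m}}.
\end{aligned}
$$

Several ideas in the proof come from earlier work. Removing an absolute value from a supremum over two functions is the device of Meir and Zhang [9]. Potentials built from observed losses and future random signs are the relaxations of Rakhlin, Shamir and Sridharan [15] in online learning. The iteration of exponential moments is that of Hoeffding [4] and Azuma [1]. The closest argument we know is due to Maurer and Pontil [7], who perform symmetrization and contraction in one induction for nonlinear statistics. They retain the ghost sample and apply McDiarmid's inequality afterwards. We have not seen elsewhere the direct proof of Lemma 3.1 below, or its use to obtain (2.1) in one pass.

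## 3 Estimating the sample error

Write $L:=L(\tau)$ and $c:=\Phi(\tau)+\Phi(\|f\|_\infty)$. We may assume that both are finite, since otherwise the bound is vacuous. We may also assume $c>0$, since otherwise the sample error is zero. For $h\in\mathcal F:=\gamma\mathcal B_{\mathcal K}$ and $z=(x,y)\in Z$, put
$$
q_h(z):=\ell\big(y,\pi_T(h)(x)\big)-\ell\big(y,f(x)\big),\qquad \bar q_h:=\mathbb E\,q_h(z).
$$
By (1.2) we have $|\pi_T(h)|\le\tau$, and truncation does not increase distances. Hence, for $g,h\in\mathcal F$,
$$
-\Phi(\|f\|_\infty)\le q_h(z)\le\Phi(\tau),\qquad |q_g(z)-q_h(z)|\le L\,|g(x)-h(x)|. \tag{3.1}
$$
In this section, unqualified suprema over $g$ and $h$ run over $\mathcal F$.

The first lemma trades one centered loss for one signed function value.

**Lemma 3.1.** *Let $z=(x,y)$ have law $\rho$ and let $\varepsilon$ be an independent uniform sign. For every bounded $a:\mathcal F\to\mathbb R$,*
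$$
\mathbb E\sup_h\big\{a(h)+\bar q_h-q_h(z)\big\}\le\mathbb E\sup_h\big\{a(h)+2L\varepsilon h(x)\big\}.
$$

**Proof.** Since $2(a+\bar q-q)=(a+2\bar q)+(a-2q)$, twice the left side is at most
$$
\begin{aligned}
&\sup_g\{a(g)+2\bar q_g\}+\mathbb E\sup_h\{a(h)-2q_h(z)\}\\
&\quad\le\mathbb E\sup_{g,h}\big\{a(g)+a(h)+2q_g(z)-2q_h(z)\big\}\\
&\quad\le\mathbb E\sup_{g,h}\big\{a(g)+a(h)+2L|g(x)-h(x)|\big\}\\
&\quad=\mathbb E\sup_g\{a(g)+2Lg(x)\}+\mathbb E\sup_h\{a(h)-2Lh(x)\}.
\end{aligned}
$$
The first inequality is $\sup\mathbb E\le\mathbb E\sup$, with $\bar q_g$ written as an average over the *same* variable $z$. The second is (3.1). For the equality, the absolute value may be dropped because exchanging $g$ and $h$ leaves $a(g)+a(h)$ unchanged. The last line is twice the right side of the claim. ■

The second lemma is Hoeffding's [4].

**Lemma 3.2.** *If a random variable $\xi$ takes values in an interval of length $c$, then $\mathbb Ee^{\theta\xi}\le e^{\theta\mathbb E\xi+\theta^2c^2/8}$ for every $\theta>0$.*

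**Proof.** The function $\psi(\theta):=\log\mathbb Ee^{\theta\xi}$ satisfies $\psi(0)=0$ and $\psi'(0)=\mathbb E\xi$. Its second derivative is the variance of $\xi$ under the probability measure with density $e^{\theta\xi-\psi(\theta)}$. This is at most $c^2/4$, because $\xi$ stays within $c/2$ of the midpoint of the interval. Now integrate twice. ■

The third lemma is the only step that involves the kernels. The computation is that of [11], which we give in full.

**Lemma 3.3.** $R(\mathcal B_{\mathcal K},m)\le\sqrt{R(\mathcal K_0,m)}$.

**Proof.** Let $K\in\mathcal K$, $\|h\|_K\le1$ and $u:=\sum_i\varepsilon_iK(x_i,\cdot)$. By the reproducing property,
$$
\Big|\sum_i\varepsilon_ih(x_i)\Big|^2=\langle h,u\rangle_K^2\le\|u\|_K^2=\sum_j\varepsilon_ju(x_j)\le m\sup_{t\in X}\Big|\sum_i\varepsilon_iK(t,x_i)\Big|. \tag{3.2}
$$
Divide by $m^2$, take the supremum over $K$ and $h$, and take expectations, using $(\mathbb E\xi)^2\le\mathbb E\xi^2$. ■

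**Proof of Theorem 2.2.** By Lemma 3.3, only (2.1) remains to be proved. For $0\le k\le m$ define
$$
V_k:=\mathbb E\Big[\sup_h\Big\{\sum_{i\le k}\big(\bar q_h-q_h(z_i)\big)+2L\sum_{i>k}\varepsilon_ih(x_i)\Big\}\ \Big|\ z_1,\dots,z_k\Big].
$$
Comparison with the zero function in (1.1) gives $\lambda\|f_{\mathbf z}\|_{K_{\mathbf z}}^2\le\Phi(0)$, so $f_{\mathbf z}\in\mathcal F$. Therefore the two ends of the sequence satisfy
$$
V_m\ge m\,\mathcal S_{\mathbf z}(m,\lambda,f,T),\qquad V_0\le2mL\gamma\,R(\mathcal B_{\mathcal K},m). \tag{3.3}
$$

Fix $k\in\mathbb N_m$ and $z_1,\dots,z_{k-1}$. The terms common to $V_{k-1}$ and $V_k$ form the bounded random function
$$
a(h):=\sum_{i<k}\big(\bar q_h-q_h(z_i)\big)+2L\sum_{i>k}\varepsilon_ih(x_i),
$$
which is independent of $(z_k,\varepsilon_k)$. Lemma 3.1, averaged over $a$, gives $\mathbb E_{z_k}V_k\le V_{k-1}$.

By (3.1), $V_k$ lies in the interval $[v-\Phi(\tau),\,v+\Phi(\|f\|_\infty)]$ of length $c$, where $v:=\mathbb E_a\sup_h\{a(h)+\bar q_h\}$ does not depend on $z_k$. Lemma 3.2 now yields
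$$
\mathbb E_{z_k}e^{\theta V_k}\le e^{\theta V_{k-1}+\theta^2c^2/8},\qquad\theta>0.
$$
By induction, $\mathbb Ee^{\theta(V_m-V_0)}\le e^{m\theta^2c^2/8}$. For $r>0$, Markov's inequality with $\theta=4r/(mc^2)$ gives
$$
\operatorname{Prob}\{V_m>V_0+r\}\le e^{-2r^2/(mc^2)}.
$$
Take $r=c\sqrt{(m/2)\log(1/\delta)}$ and use (3.3). ■

**Proof of Corollary 2.3.** By (1.1), $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(f_\lambda^*)+\lambda\|f_\lambda^*\|_{K_\lambda^*}^2$, and this rearranges to the first inequality. Comparison with zero gives $\lambda\|f_\lambda^*\|_{K_\lambda^*}^2\le\mathcal E(0)\le\Phi(0)$, so $\|f_\lambda^*\|_\infty\le\kappa\gamma$. The second inequality follows from (2.1) with $T=\infty$. ■

## 4 Learning with Gaussians

The principal application in [11] concerns $X\subseteq\mathbb R^n$ and the class
$$
\mathcal G:=\{G_\sigma:\sigma>0\},\qquad G_\sigma(x,x'):=e^{-\sigma\|x-x'\|^2},
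$$
for which $\kappa=1$. There, $R(\mathcal G_0,m)$ is estimated by an entropy integral and the covering number bounds of Ying and Zhou [18]. This gives a factor of order $m^{-1/4}\sqrt{\log m}$ in the sample error, with a constant depending on $n$.

Ying and Campbell [17] obtained the order $m^{-1/2}$ from entropy integrals for Rademacher chaos and the pseudo-dimension of the class. That order also has a short direct proof, because all Gaussians rank the pairs of sample points in the same way. We combine this fact with the classical dyadic method for maxima of partial sums; see [13].

**Proposition 4.1.** *For all $m$ and $n$, $R(\mathcal B_{\mathcal G},m)\le\sqrt{19/m}$.*

**Proof.** Fix $x_1,\dots,x_m$ and list the $N=m(m-1)/2$ pairs $\{i,j\}$ in order of nondecreasing distance $\|x_i-x_j\|$. For the $p$-th pair put $\chi_p:=\varepsilon_i\varepsilon_j$ and $w_p:=G_\sigma(x_i,x_j)$. For $I\subseteq\mathbb N_N$ put $U_I:=\sum_{p\in I}\chi_p$, and let $U^*:=\max_{0\le k\le N}|U_{\mathbb N_k}|$.

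For every $\sigma$ we have $1\ge w_1\ge\dots\ge w_N\ge w_{N+1}:=0$. Summation by parts shows that the function $u$ in (3.2) satisfies
$$
\|u\|_{G_\sigma}^2=m+2\sum_{p=1}^Nw_p\chi_p=m+2\sum_{k=1}^N(w_k-w_{k+1})U_{\mathbb N_k}\le m+2U^*.
$$
By (3.2) and Jensen's inequality, it suffices to show that $\mathbb EU^*\le9m$.

Regard the pairs as edges of a graph on $\mathbb N_m$. A product of four of the $\chi_p$ has mean one if every vertex occurs an even number of times, and mean zero otherwise. In the first case the edges either coincide in pairs or form a 4-cycle. At most $3|I|^2$ ordered quadruples from $I$ coincide in pairs. At most $12|I|^2$ form a 4-cycle: choose the first edge, the opposite edge, one of three positions for the latter, and one of four ordered ways to complete the cycle. Thus $\mathbb EU_I^4\le15|I|^2$.

Each $\mathbb N_k$ is a disjoint union of dyadic blocks $\{j2^s+1,\dots,(j+1)2^s\}$ of distinct lengths, and $\mathbb N_N$ contains at most $N2^{-s}$ blocks of length $2^s$. For each length, use $\mathbb E\max_I|U_I|\le(\sum_I\mathbb EU_I^4)^{1/4}$. Since $N\le m^2/2$, we obtain
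$$
\mathbb EU^*\le\sum_{s\ge0,\ 2^s\le N}\big(15N2^s\big)^{1/4}\le\frac{15^{1/4}}{1-2^{-1/4}}\sqrt N\le9m.\qquad\blacksquare
$$

In the two examples below, $\mathcal K=\mathcal G$ and $0<\lambda\le1$, and we use $2\sqrt{19}<9$.

### 4.1 Regularized least squares

Let $\ell(y,s)=(y-s)^2$ and $Y\subseteq[-M,M]$. Then $\gamma\le M/\sqrt\lambda$, $L(\gamma)\le4M/\sqrt\lambda$ and $\Phi(\gamma)\le4M^2/\lambda$. By Corollary 2.3 and Proposition 4.1, with probability at least $1-\delta$,
$$
\mathcal E(f_{\mathbf z})-\mathcal E(f_\ell^*)\le\frac{M^2\big(36+4\sqrt{2\log(1/\delta)}\big)}{\lambda\sqrt m}+\mathcal A^*(\lambda).
$$
If $\mathcal A^*(\lambda)\to0$ as $\lambda\to0$, the scheme is therefore consistent for every choice $\lambda=\lambda(m)\to0$ with $\lambda\sqrt m\to\infty$.

### 4.2 Support vector machine classification

Let $Y=\{-1,1\}$, $\ell(y,s)=\max\{0,1-ys\}$ and $T=1$. Then $\gamma=\lambda^{-1/2}$, $\tau=L(\tau)=1$ and $\Phi(\tau)+\Phi(\|f_\lambda^*\|_\infty)\le4\lambda^{-1/2}$. Truncation at level one does not increase this loss, so the first inequality of Corollary 2.3 holds for $\pi_1(f_{\mathbf z})$ with $T=1$. By Theorem 2.2 and Proposition 4.1, with probability at least $1-\delta$,
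$$
\mathcal E(\pi_1(f_{\mathbf z}))-\mathcal E(f_\ell^*)\le\frac{9+2\sqrt{2\log(1/\delta)}}{\sqrt{\lambda m}}+\mathcal A^*(\lambda).
$$
Under the same hypothesis on $\mathcal A^*$, consistency follows when $\lambda\to0$ and $\lambda m\to\infty$.

## 5 Discussion

The error bound of [11] follows from one supermartingale, which starts below a multiple of the Rademacher complexity and ends above $m$ times the sample error. The two intermediate quantities of the standard proof, the expected largest deviation and the Rademacher complexity of the loss class, never appear. We end with two remarks on what the arguments use.

- The proof of Theorem 2.2 never exchanges examples or alters an earlier one. Suppose each $x_k$ has a fixed law and is independent of $z_1,\dots,z_{k-1}$, while $y_k$ may depend on $x_k$ and on that past. The tail bound for $V_m$ holds with the same proof, once $\bar q_h$ in the $k$-th term is replaced by the conditional mean of $q_h(z_k)$ given the past. McDiarmid's inequality does not apply directly here, since one example may affect all later labels. For earlier bounds in such hybrid models, see [14, 16].

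- Proposition 4.1 uses only that the kernels are nonincreasing functions of one common distance, with values in $[0,1]$ and value one at distance zero. It therefore holds unchanged for all probability mixtures of the $G_\sigma$, the radial class considered in [10].

## References

[1] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, **19**: 357–367, 1967.

[2] A. S. Bandeira, A. Singer and T. Strohmer. *Mathematics of Data Science*. arXiv:2607.11938, 2026.

[3] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *J. Machine Learning Research*, **3**: 463–482, 2002.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**: 13–30, 1963.

[5] G. R. G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui and M. I. Jordan. Learning the kernel matrix with semidefinite programming. *J. Machine Learning Research*, **5**: 27–72, 2004.

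[6] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, Berlin, 1991.

[7] A. Maurer and M. Pontil. Uniform concentration and symmetrization for weak interactions. arXiv:1902.01911, 2019.

[8] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics 1989*, pages 148–188. Cambridge University Press, 1989.

[9] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *J. Machine Learning Research*, **4**: 839–860, 2003.

[10] C. A. Micchelli and M. Pontil. Learning the kernel function via regularization. *J. Machine Learning Research*, **6**: 1099–1125, 2005.

[11] C. A. Micchelli, M. Pontil, Q. Wu and D. X. Zhou. Error bounds for learning the kernel. *Analysis and Applications*, **14**: 849–868, 2016.

[12] M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, second edition. MIT Press, 2018.

[13] F. Móricz. Moment inequalities and the strong laws of large numbers. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **35**: 299–314, 1976.

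[14] P. Okoroafor, R. Kleinberg and M. P. Kim. Oracle-efficient hybrid learning with constrained adversaries. arXiv:2603.04546, 2026.

[15] A. Rakhlin, O. Shamir and K. Sridharan. Relax and localize: from value to algorithms. arXiv:1204.0870, 2012.

[16] A. Rakhlin, K. Sridharan and A. Tewari. Online learning: stochastic and constrained adversaries. arXiv:1104.5070, 2011.

[17] Y. Ying and C. Campbell. Rademacher chaos complexities for learning the kernel problem. *Neural Computation*, **22**: 2858–2886, 2010.

[18] Y. Ying and D. X. Zhou. Learnability of Gaussians with flexible variances. *J. Machine Learning Research*, **8**: 249–276, 2007.
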